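# DBSCAN with Distance Queries in Fixed-Dimensional $L_p$ Spaces Can Be Quadratically Hard Exactly When $p$ Is Odd or Infinite

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ma and Li study DBSCAN under arbitrary $L_p$ metrics. They compare algorithms by the number of distance computations, and inputs by the number of pre-clusters. We ask how far the number of distance computations can be reduced when an algorithm accesses its $n$ points through exact distances and all other work is free. If $p$ is an odd integer or $p=\infty$, then in a dimension depending only on $p$, exact DBSCAN needs $n^2/4$ distance computations, and $n^2/12$ with randomization. This bound is unconditional. It holds with only two pre-clusters, even if the coordinates are also given to any prescribed accuracy. For every other $p\ge1$ and every fixed dimension $d$, we show that $O(n)$ distance computations determine all pairwise distances, and hence the clustering for all parameters. The linear bound also holds for odd $p\ge16d^2$. Thus the least dimension in which an odd exponent $p$ is quadratically hard lies between $\sqrt p/4$ and $80p^2$.**

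***Index Terms*—DBSCAN, pre-clustering, $\epsilon$-connectivity query, distance computations, lower bounds**

## I. Introduction

DBSCAN [1] clusters a point set according to a radius $\epsilon$ and a threshold $minpts$. Refining a scheme of Schubert et al. [2], Ma and Li [3] solve it in four steps. They identify the core-points, join them into *pre-clusters* along nearest neighbor links, merge pre-clusters that come within distance $\epsilon$, and assign the remaining points. Their setting is $\mathbb R^d$ with an arbitrary $L_p$ metric.

Their conceptual result concerns two subroutines that stop early, the $\epsilon$-minpts query and the $\epsilon$-connectivity query. These never need more distance computations than the searches they replace. The comparison is relative, and leaves open how many distance computations are necessary. Ma and Li also state an $O(n^{1+\delta}\log n)$ time bound for inputs with $n^\delta$ pre-clusters, which suggests that inputs with few pre-clusters are easy.

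A count of distance computations is meaningful only if the algorithm cannot obtain the distances by other arithmetic on exact coordinates. We therefore let it access the points through the distance function, as metric indexes such as the cover tree [4] do. The algorithm knows $p$ and $d$, and may use every consequence of this knowledge. Table I shows that the answer then depends on the arithmetic nature of $p$.

TABLE I: Worst-case number of distance computations for exact DBSCAN, with $p$ and $d$ fixed

| exponent | dimension | distance computations | section |
|---|---|---|---|
| $p=\infty$ | $d\ge3$ | $\Theta(n^2)$ | IV |
| $p=1$ | $d\ge4$ | $\Theta(n^2)$ | IV |
| odd $p\ge3$ | $d\ge80p^2$ | $\Theta(n^2)$ | IV |
| even $p$ | every $d$ | $\Theta(n)$ | V |
| non-integer $p$ | every $d$ | $\Theta(n)$ | VI |
| odd $p$ | $d\le\sqrt p/4$ | $\Theta(n)$ | VI |

### A. Contributions

First, for odd or infinite $p$, we construct two pre-clusters in a dimension independent of $n$ such that any single distance between them can be shortened while all other distances stay exactly the same. Final-clustering must then examine every cross pair (Theorem 3). In these spaces the $\epsilon$-connectivity query cannot improve on brute force in the worst case, and a small number of pre-clusters does not help.

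Second, for every remaining $p$, and for odd $p\ge16d^2$, we prove that the distances to a constant number of adaptively chosen pivots determine all other distances (Theorem 4). No general position is assumed. The constant depends on $p$ and $d$ and is large, and the result does not assert linear running time.

For example, in dimension $720$ the cost is quadratic for $p=3$, but linear for $p=2.99$, $p=3.01$ and $p=4$.

### B. Paper organization

Section II discusses earlier work and Section III fixes the model. Section IV proves the lower bound. Sections V and VI prove the upper bound, and Section VII concludes.

## II. Related Works

### A. DBSCAN with exact coordinates

Gan and Tao [5] give conditional $\Omega(n^{4/3})$ time lower bounds for Euclidean DBSCAN. For $d=3$ and constant $minpts$, Cheng, Mo and Ding [6] recently obtained near-linear expected time. Under $L_1$ and $L_\infty$, bichromatic closest pairs take near-linear time in every fixed dimension [7]. These two metrics, which are easy with coordinates, are among the hard ones in our model.

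### B. Counting distance computations

Black-box access to a metric is studied in [8], and distance computations are the sole cost in [9]. Constant expansion rate and constant $minpts$ permit $O(n\log n)$ expected work for DBSCAN [10]. Hiding one short distance is the standard route to quadratic lower bounds in abstract metrics [11], and bounded doubling dimension still allows quadratically many tied extremal distances [12]. We use the same adversary. The difficulty is to realize all of its metrics exactly in one fixed $L_p$ space.

### C. Distance geometry

Pivot tables are classical [13], and for $p=2$ our upper bound is ordinary trilateration [14]. Sugiyama and Tanigawa [15] study which distances determine a *generic* configuration for even $p$. Kilbane [16] shows that small perturbations of the distances of almost every $n$-point set remain realizable, in dimension $n$. Our results concern worst-case configurations in fixed dimension.

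We borrow three techniques. Treating $p$-th powers of distances as a convex cone and applying Carathéodory's theorem follows Ball [17]. Two circles in disjoint coordinates are Lenz's construction [18]. Counting zeros and poles of Wronskians is the method of Brownawell and Masser [19].

## III. Preliminaries

Throughout, $1\le p\le\infty$ and $d$ are fixed, and $D(x,y)=\|x-y\|_p$ on $\mathbb R^d$.

### A. DBSCAN terminologies

A point is a *core-point* if at least $minpts$ input points, itself included, lie within distance $\epsilon$ of it. Join two core-points when their distance is at most $\epsilon$. The *clusters* are the components of this graph, together with the non-core points within distance $\epsilon$ of them.

Now join each core-point only to the core-points among its $minpts$ nearest points, again counting itself. The components of this smaller graph are the *pre-clusters* computed in [3, Algorithm 4]. The *$\epsilon$-connectivity query* asks whether two given sets contain a cross pair at distance at most $\epsilon$.

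### B. The cost model

**Definition 1.** A *metric algorithm* receives $p,d,\epsilon,minpts$ and the labels of $n$ points of $\mathbb R^d$. A *distance computation* returns the exact distance between two labelled points. The cost is the number of distance computations.

DBSCAN costs $\Omega(n)$, because a point that occurs in no computation could be moved far from its cluster. It never costs more than $\binom n2$.

### C. Tools

The degree of a complex algebraic set is the sum of the degrees of its irreducible components.

**Theorem 1** ([20], [21]). *A subset of $\mathbb C^k$ defined by any family of polynomials of degree at most $q$ has degree at most $q^k$. The Zariski closure of a linear image of an algebraic set has no larger degree than the set. An algebraic set of degree $q$ is the common zero set of polynomials of degree at most $q$.*

The next statement follows from analytic cell decomposition in the structure $\mathbb R_{\mathrm{an,exp}}$, in which $u\mapsto|u|^p$ is definable.

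**Theorem 2** ([22]). *For every definable family of subsets of $\mathbb R^k$ there is a constant $C$ such that each member is a union of at most $C$ cells. Each cell is the image of some $\mathbb R^s$ under a real-analytic map.*

## IV. The lower bound

**Definition 2.** A *needle configuration* of size $m$ consists of distinct red points $r_1,\dots,r_m$ and blue points $b_1,\dots,b_m$ in $\mathbb R^d$ with the following properties.

1. All red-blue distances equal one number $\rho$, and all distances within a color are smaller than $\rho$.
2. Within each color, every pair with consecutive indices is strictly closer than every pair with non-consecutive indices.
3. For every $(i,j)$ there are arbitrarily small perturbations of the configuration in $\mathbb R^d$ that decrease $D(r_i,b_j)$ and preserve every other distance.

The perturbations may move all the points.

### A. The exponents $1$ and $\infty$

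**Lemma 1.** *Needle configurations of every size exist for $(p,d)=(\infty,3)$ and for $(p,d)=(1,4)$.*

*Proof.* Let $0<\eta<1$. For $p=\infty$, take $r_s=(0,0,s)$ and $b_t=(2m,2m,t)$. Move $r_i$ to $(\eta,0,i)$ and $b_j$ to $(2m,2m-\eta,j)$. Their distance becomes $2m-\eta$, and no other distance changes.

For $p=1$, take $r_s=(s,-s,0,0)$ and $b_t=(2m+t,2m-t,0,0)$, so that $\rho=4m$. Put $u_s=\eta\operatorname{sgn}(s-i)$ and $v_t=\eta\operatorname{sgn}(t-j)$, and move the points to
$$r_s'=(s-u_s,\ -s+u_s,\ u_s,\ u_s),$$
$$b_t'=(2m-\eta+t-v_t,\ 2m-\eta-t+v_t,\ v_t,\ -v_t).$$
Both $u_s$ and $s-u_s$ are nondecreasing in $s$, so the red distances remain $2|s-s'|$. The same argument applies to blue. Finally,
$$D(r_s',b_t')=4m-2\eta+2\max(|u_s|,|v_t|).$$
This is $4m-2\eta$ for $(s,t)=(i,j)$ and $4m$ otherwise. Properties 1 and 2 are immediate in both cases. □

### B. Odd exponents

Let $p\ge3$ be odd. A *coordinate* assigns a real value to each of the $2m$ points. Its *contribution* is the vector of $p$-th powers of absolute differences, indexed by pairs of points. Contributions add up to the vector of $p$-th powers of distances. Scaling a coordinate by $w^{1/p}$ multiplies its contribution by $w$, for any $w\ge0$.

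Call a coordinate *ordered* if its values increase strictly along $r_1,\dots,r_m,b_1,\dots,b_m$.

*1) Smooth coordinates:* Fix $0<\theta_1<\dots<\theta_m<1$. Let $T_q$ be the space of real trigonometric polynomials of degree at most $q$, which has dimension $2q+1$. A pair $(f,h)\in T_2\times T_2$ defines the coordinate $r_s\mapsto f(\theta_s)$, $b_t\mapsto h(\theta_t)$. Let $K(f,h)$ be the vector with entries
$$(f(\theta_{s'})-f(\theta_s))^p,\qquad(h(\theta_{t'})-h(\theta_t))^p,\qquad(h(\theta_t)-f(\theta_s))^p,$$
where $s<s'$ and $t<t'$. If the coordinate is ordered, this is its contribution.

Let $\mathcal K$ be the span of all vectors $K(f,h)$. Each of the three blocks samples a function in $T_{2p}\otimes T_{2p}$, so $\dim\mathcal K\le3(4p+1)^2$ for every $m$.

**Lemma 2.** *There is a list of at most $4(4p+1)^2$ coordinates whose total contribution is the same on all red-blue pairs, and whose contributions include a basis of $\mathcal K$.*

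*Proof.* The ordered pairs $(f,h)$ with $\max_{\mathbb R}f<\min_{\mathbb R}h$ form a nonempty open set. Since $K$ is a polynomial map, its values on this set span $\mathcal K$. Choose pairs $(f_k,h_k)$ in the set whose contributions form a basis.

Put $G_k(\theta,\varphi)=(h_k(\varphi)-f_k(\theta))^p$. Shift $\theta$ and $\varphi$ independently by the multiples of $2\pi/(2p+1)$. Summing the $(2p+1)^2$ shifts of $G_k$ removes every nonzero frequency. Hence the nontrivial shifts of all the $G_k$ add up to a constant minus $\sum_kG_k$.

By Carathéodory's theorem for cones, this function is a nonnegative combination of at most $(4p+1)^2$ of those shifts. A shifted pair still satisfies $\max f<\min h$, so its red-blue contribution is given by the shifted $G_k$. Add these shifted pairs to the list, scaled according to their weights. □

*2) Displaced coordinates:* Fix $(i,j)$. Modify the coordinate $(f,h)$ by lowering the value of $r_i$ by $\mu$ and that of $b_j$ by $\nu$, where $\mu,\nu\in\mathbb R$. Write
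$$F=f-f(\theta_i),\qquad H=h-h(\theta_j),\qquad L=h(\theta_j)-f(\theta_i).$$
Define the *error* $E=(E_1,\dots,E_5)\in(T_{2p-2})^4\times\mathbb R$ by
$$E_1=(F+\mu)^p-F^p,\qquad E_2=(H+\nu)^p-H^p,$$
$$E_3=(L+H+\mu)^p-(L+H)^p,\qquad E_4=(L-F-\nu)^p-(L-F)^p,$$
$$E_5=(L+\mu-\nu)^p-(L+\mu)^p-(L-\nu)^p+L^p.$$
If the displaced coordinate is ordered, its contribution minus $K(f,h)$ has the following entries, where $s\ne i$ and $t\ne j$.

| pair | entry |
|---|---|
| $r_i,r_s$ | $\operatorname{sgn}(s-i)\,E_1(\theta_s)$ |
| $b_j,b_t$ | $\operatorname{sgn}(t-j)\,E_2(\theta_t)$ |
| $r_i,b_t$ | $E_3(\theta_t)$ |
| $r_s,b_j$ | $E_4(\theta_s)$ |
| $r_i,b_j$ | $E_3(\theta_j)+E_4(\theta_i)+E_5$ |
| any other | $0$ |

Only nonnegative weights are available for cancelling errors. The next lemma shows that they suffice, and it is where the parity of $p$ is essential.

**Lemma 3.** *Every element of $(T_{2p-2})^4\times\mathbb R$ is a nonnegative combination of at most $16p-11$ errors of ordered displaced coordinates.*

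*Proof.* The space has dimension $16p-11$. By Carathéodory's theorem it suffices to show that the errors generate it as a convex cone. Suppose they do not. Then some nonzero linear functional $\Lambda=(\Lambda_1,\dots,\Lambda_5)$ is nonnegative on all of them.

The function $f_*(\theta)=2\sin\theta\,(1-\cos\theta)$ lies in $T_2$, increases strictly on $[-1,1]$, and has $f_*(0)=f_*'(0)=0$. Therefore the displaced coordinate is ordered for all parameters near
$$(F,H,L,\mu,\nu)=(f_*(\cdot-\theta_i),\ f_*(\cdot-\theta_j),\ 10,\ 0,\ 0),$$
subject to $F(\theta_i)=H(\theta_j)=0$. In this neighborhood, $F'(\theta_i)$ and $H'(\theta_j)$ take both signs.

Let $U_q$ consist of the elements of $T_{2p-2}$ that vanish to order at least $q$ at $\theta_i$. We use two spanning facts:

- The powers $g^{p-1}$ with $g\in T_2$ span $T_{2p-2}$.
- The powers $g^{p-1}$ with $g\in T_2$ and $g(\theta_i)=0$ span $U_{p-1}$.

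Indeed, by polarization these powers span the same spaces as the corresponding $(p-1)$-fold products. The substitution $u=\tan((\theta-\theta_i)/2)$ identifies $T_k$ with the polynomials of degree at most $2k$ divided by $(1+u^2)^k$. Both facts follow by multiplying monomials in $u$.

Set $\nu=0$, so that $E_2,E_4,E_5$ vanish. Then $\Lambda_1(E_1)+\Lambda_3(E_3)$ is nonnegative and is zero at $\mu=0$. Its derivative in $\mu$ must vanish there, which gives
$$\Lambda_1(F^{p-1})+\Lambda_3((L+H)^{p-1})=0.$$
This polynomial identity holds on an open set of parameters, hence for all of them. Taking $F=0$ gives $\Lambda_3=0$. It follows that $\Lambda_1$ vanishes on $U_{p-1}$.

Suppose $\Lambda_1\ne0$, and let $q$ be largest such that $\Lambda_1$ does not vanish on $U_q$. Then $0\le q\le p-2$, and on $U_q$ we have $\Lambda_1(g)=\lambda g^{(q)}(\theta_i)/q!$ with $\lambda\ne0$. Since $F^k\in U_k$ for $k\le p-1$,
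$$\Lambda_1(E_1)=\sum_{k=0}^{q}\binom pk\mu^{p-k}\Lambda_1(F^k)=\binom pq\lambda\,F'(\theta_i)^q\,\mu^{p-q}+O(|\mu|^{p-q+1}).$$
As $p$ is odd, one of $q$ and $p-q$ is odd. Choose $F$ with $F'(\theta_i)\ne0$ and the sign of $\mu$ so that the leading term is negative. For small $|\mu|$ this contradicts nonnegativity. Thus $\Lambda_1=0$.

Setting $\mu=0$ gives $\Lambda_4=\Lambda_2=0$ in the same way. Finally,
$$E_5=-p(p-1)L^{p-2}\mu\nu+O((|\mu|+|\nu|)^3)$$
takes both signs for small $\mu=\pm\nu$. Hence $\Lambda_5=0$ and $\Lambda=0$, a contradiction. □

*3) The configuration:*

**Lemma 4.** *For odd $p\ge3$, needle configurations of every size exist in dimension $80p^2$.*

*Proof.* Take the coordinates of Lemma 2, and $16p-11$ spare coordinates that are identically zero.

Four more coordinates provide Properties 1 and 2. Let $c_s=(s\sigma,(1-(s\sigma)^p)^{1/p})$, a point of the $L_p$ unit circle. As $\sigma\to0^+$, we have $D(c_s,c_{s'})/\sigma\to|s-s'|$. Fix $\sigma$ so small that these distances are below $1$ and satisfy Property 2. Append $(Mc_s,0,0)$ to $r_s$ and $(0,0,Mc_t)$ to $b_t$. This contributes exactly $2M^p$ to every red-blue pair, so both properties hold for large $M$. The number of coordinates is at most
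$$4(4p+1)^2+(16p-11)+4\le80p^2.$$

For Property 3, fix $(i,j)$ and apply Lemma 3 to $(0,0,0,0,-1)$. After scaling, we obtain at most $16p-11$ coordinates with total contribution $K^*-\mathbf 1_{ij}$. Here $K^*\in\mathcal K$, and $\mathbf 1_{ij}$ is the indicator vector of the pair $(r_i,b_j)$. Expand $K^*=\sum_k\kappa_kK(f_k,h_k)$ in the basis of Lemma 2.

For small $\eta>0$, put the new coordinates in the spare positions, scaled by $\eta^{1/p}$. Also scale the $k$-th basis coordinate by $(1-\eta\kappa_k)^{1/p}$. The total contribution changes by
$$\eta(K^*-\mathbf 1_{ij})-\eta K^*=-\eta\mathbf 1_{ij}.$$
The perturbation tends to zero with $\eta$. □

### C. The cost of two pre-clusters

**Theorem 3.** *Let $p=\infty$ and $d\ge3$, or $p=1$ and $d\ge4$, or $p\ge3$ odd and $d\ge80p^2$. Let $n=2m$ and $3\le minpts\le m$. There is an $n$-point set $P^0\subset\mathbb R^d$ such that, for every $\tau>0$, the following holds for some $\epsilon$.*

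*Consider metric algorithms that know $P^0$ and are promised that the input has exactly two pre-clusters and that each input point is within distance $\tau$ of its counterpart in $P^0$. On input $P^0$, every such deterministic algorithm for DBSCAN makes at least $n^2/4$ distance computations. Every such randomized algorithm with error probability at most $1/3$ makes at least $n^2/12$ in expectation.*

*The same bounds hold for one $\epsilon$-connectivity query between the two pre-clusters.*

*Proof.* Let $P^0$ be the configuration of Lemma 1 or 4, padded with zero coordinates. For each $(i,j)$, choose a perturbation $P^{ij}$ as in Property 3. Take it so small that no point moves by more than $\tau$ and $D(r_i,b_j)$ still exceeds every distance within a color. Let $\epsilon<\rho$ be the largest of the $m^2$ shortened distances.

In all these inputs every point is a core-point. Its $minpts$ nearest points have its own color and include the points with adjacent indices, however ties are broken. So the pre-clusters are exactly the two colors. They are separate clusters in $P^0$, and they merge in every $P^{ij}$.

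With the same random bits, the executions on $P^0$ and $P^{ij}$ coincide unless $D(r_i,b_j)$ is computed. On $P^0$, a deterministic algorithm must therefore compute all $m^2$ cross distances. A randomized algorithm must compute each of them with probability at least $2/3-1/3$. □

The same inputs make core-point identification equally hard for $minpts=m+1$. Then $P^0$ has no core-point, while $P^{ij}$ has two.

*Remark.* Theorem 3 rules out an $O(n^{1+\delta}\log n)$ bound for all $p$ whenever coordinates are used only approximately. The algorithm for which [3, Theorem 10] states that bound reads exact coordinates, so it lies outside our model. However, $P^0$ also exposes a gap in its analysis. Every blue point is a nearest blue neighbor of $r_1$, and a leaf box holds at most $minpts$ points [3, Lemma 8]. The box of $r_1$ therefore has $\Omega(m/minpts)$ neighbor boxes, whereas [3, Lemma 13] asserts $O(d^d)$. We do not use those results.

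## V. The linear upper bound

From now on $p$ is finite.

### A. Choosing pivots

Suppose that the distances from a set $T$ of *pivots* to all input points are known. For input points $x,y$, consider every placement of $T\cup\{x,y\}$ in $\mathbb R^d$ that reproduces the distances with an endpoint in $T$. Let $S_T(x,y)$ be the set of distances between $x$ and $y$ in these placements. It depends only on known values, and it contains the true distance.

**Algorithm 1: DBSCAN from pivots**

1. Set $T\leftarrow\emptyset$.
2. While some pair has $|S_T(x,y)|>1$, add $x$ to $T$ and compute its distances to all input points.
3. Read each $D(x,y)$ from the singleton $S_T(x,y)$, and output the clustering.

The algorithm is correct by construction. It remains to bound the number of pivots.

**Definition 3.** A sequence $x_1,\dots,x_K\in\mathbb R^d$ is a *chain* if for every $k$ there are points $x_1^k,\dots,x_k^k,y_k,y_k'\in\mathbb R^d$ such that

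- $D(x_i^k,x_j^k)=D(x_i,x_j)$ for all $i,j\le k$;
- $D(x_i^k,y_k')=D(x_i,y_k)$ for all $i<k$;
- $D(x_k^k,y_k')\ne D(x_k,y_k)$.

The pivots form a chain, because in round $k$ some placement gives a wrong value for the chosen pair. The points of a chain are distinct, and every subsequence of a chain is a chain.

### B. Even exponents

**Lemma 5.** *For even $p$, every chain has length at most $\binom{p^{2d}+d}{d}$.*

*Proof.* For $z=(x,x')$ and $w=(y,y')$ in $\mathbb C^{2d}$, define the symmetric polynomial
$$Q(z,w)=\sum_{l=1}^d(x_l-y_l)^p-\sum_{l=1}^d(x_l'-y_l')^p.$$
Fix $k\ge2$ and put $z_i=(x_i,x_i^k)$. Let $\Gamma\subseteq\mathbb C^{2d}$ be the common zero set of all polynomials of degree at most $p$ that vanish at $z_1,\dots,z_{k-1}$. Then
$$Q(w,z_i)=0\text{ for all }i<k\quad\Longrightarrow\quad Q(w,\cdot)=0\text{ on }\Gamma.\tag{1}$$
Apply (1) first to $w=z_j$ with $j<k$, and then to $w\in\Gamma$. This shows that $Q$ vanishes on $\Gamma\times\Gamma$. Since the $z_i$ are real, $\Gamma$ is closed under conjugation. As $p$ is even, the equation $Q(z,\bar z)=0$ says that
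$$\|\operatorname{Im}x'\|_p=\|\operatorname{Im}x\|_p\qquad\text{for all }(x,x')\in\Gamma.\tag{2}$$

Let $V$ be the projection of $\Gamma$ to the first $d$ coordinates. If $(x,x')\in\Gamma$ and $x$ stays bounded, then $\operatorname{Im}x'$ stays bounded by (2). The real part of the equation $Q(z,z_1)=0$ then gives
$$\|\operatorname{Re}x'\|_p^p=O(1+\|\operatorname{Re}x'\|_p^{p-1}),$$
so $x'$ stays bounded too. Hence $V$ is closed in the usual topology. It is constructible by Chevalley's theorem, so it is algebraic. By Theorem 1 it is defined by polynomials of degree at most $p^{2d}$.

Suppose that $x_k\in V$, say $z=(x_k,\xi)\in\Gamma$. By (2), $\xi$ is real. Applying (1) to $w=z_k$ gives $D(\xi,x_k^k)=0$, so $z=z_k$. Applying (1) to $w=(y_k,y_k')$ now gives $D(x_k^k,y_k')=D(x_k,y_k)$, contrary to Definition 3.

Thus some polynomial of degree at most $p^{2d}$ in $d$ variables vanishes at $x_1,\dots,x_{k-1}$ but not at $x_k$. For $k=1$, take the constant $1$. These polynomials are linearly independent, which proves the bound. □

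## VI. Non-integer and large exponents

In this section, $p$ is not an integer or $p\ge16d^2$. We show that linear relations among few $p$-th powers are rare. It follows that every isometry of a large set has a simple form on many points, and this bounds the length of chains.

### A. Relations among few powers

Let $3\le r\le2d+1$, and let $z_1,\dots,z_r:\mathbb R\to\mathbb R$ be analytic. At most one of them is the constant $1$, and the others are nonconstant. Call $a\in\mathbb R^r$ a *circuit* if

- $a_\alpha=0$ when $z_\alpha$ is the constant;
- no function $z_\alpha-a_\alpha$ has a zero;
- the $r$ functions $|z_\alpha-a_\alpha|^p$ are linearly dependent, and any $r-1$ of them are independent.

**Lemma 6.** *There are at most $r^{2r}$ circuits.*

*Proof.* For complex $a_\alpha$, let $w_\alpha$ be a local branch of $(z_\alpha(t)-a_\alpha)^p$. Put $M_{j\alpha}=w_\alpha^{(j)}/w_\alpha$ for $0\le j<r$, with derivatives in $t$. This is a polynomial of degree at most $j$ in $1/(z_\alpha(t)-a_\alpha)$, with coefficients depending only on $t$. For each $t$, therefore,
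$$\det(M_{j\alpha})\prod_\alpha(z_\alpha(t)-a_\alpha)^{r-1}$$
is a polynomial in $a$ of degree less than $r^2$.

Let $W\subseteq\mathbb C^r$ be the common zero set of these polynomials, with $a_\alpha=0$ imposed for a constant $z_\alpha$. It contains all circuits, and by Theorem 1 it has at most $r^{2r}$ isolated points. We show that every circuit is isolated.

Otherwise some circuit $a^*$ lies on an irreducible algebraic curve in $W$. Let $Y$ be the smooth projective model of this curve, and let $y^*\in Y$ lie over $a^*$. The $a_\alpha$ are now meromorphic functions that generate the function field $\mathbb C(Y)$. Relabel so that $a_1$ has the largest degree, $e\ge1$. Then $z_1$ is nonconstant.

*Step 1: a $p$-th power of small degree.* Let $\Delta_\alpha(t,y)$ be the minor of $M$ obtained by deleting the last row and column $\alpha$. Analytic functions are linearly dependent exactly when their Wronskian vanishes identically. Hence no $\Delta_\alpha(\cdot,y^*)$ is identically zero. Choose an interval $J$ and a disc $U\ni y^*$ such that all $\Delta_\alpha$ and all $z_\alpha-a_\alpha$ are finite and nonzero on $J\times U$. Fix branches $w_\alpha$ there.

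For each $y\in U$ there is a nontrivial relation $\sum_\alpha c_\alpha(y)w_\alpha(\cdot,y)=0$. The vector $(c_\alpha w_\alpha)_\alpha$ is annihilated by the first $r-1$ rows of $M$, so it is proportional to $((-1)^\alpha\Delta_\alpha)_\alpha$. Thus all $c_\alpha$ are nonzero, and $w_1\Delta_\beta/(w_\beta\Delta_1)$ does not depend on $t$.

For $\beta\ne1$ and $t,t'\in J$, define meromorphic functions on $Y$ by
$$g=\frac{(z_1(t)-a_1)(z_\beta(t')-a_\beta)}{(z_1(t')-a_1)(z_\beta(t)-a_\beta)},\qquad G=\frac{\Delta_1(t,\cdot)\,\Delta_\beta(t',\cdot)}{\Delta_1(t',\cdot)\,\Delta_\beta(t,\cdot)}.$$
On $U$, the function $G$ is a branch of $g^p$. So $dG/G=p\,dg/g$ on all of $Y$, and comparing residues gives
$$\operatorname{ord}_yG=p\operatorname{ord}_yg\qquad(y\in Y).\tag{3}$$

For fixed $t$, the poles of all the $\Delta_\alpha(t,\cdot)$ are bounded by one divisor, namely $r-2$ times the sum of the zero divisors of the $r$ functions $z_\gamma(t)-a_\gamma$. Its degree is at most $r(r-2)e$. This also bounds the degree of a ratio of two such minors. Therefore
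$$\deg G\le2r(r-2)e<8d^2e.\tag{4}$$

*Step 2: the degree $e$ is one.* Shrink $J$ so that $z_1$ is injective on it and the equation $a_1(y)=z_1(t)$ has $e$ distinct solutions $y_1(t),\dots,y_e(t)$. We may take these analytic in $t$ and away from the poles of every $a_\beta$. Fix $\beta\ne1$. Call solution $i$ *matched* if $a_\beta(y_i(t))=z_\beta(t)$ identically, and let $u$ be the number of unmatched solutions.

Choose $t$ at which this equation fails for every unmatched solution, and choose $t'\ne t$ sufficiently close to $t$. Then $g$ has a simple zero at each unmatched $y_i(t)$. If $p$ is not an integer, (3) forces $u=0$. If $p\ge16d^2$, then (3) and (4) give $pu<8d^2e$. In both cases $u<e/2$.

So the map $(a_1,a_\beta)$ has infinitely many fibers with more than $e/2$ points. Its degree onto its image, $[\mathbb C(Y):\mathbb C(a_1,a_\beta)]$, therefore exceeds $e/2$. This degree divides $e=[\mathbb C(Y):\mathbb C(a_1)]$, so it equals $e$, and $a_\beta\in\mathbb C(a_1)$. As this holds for every $\beta$, we obtain $\mathbb C(Y)=\mathbb C(a_1)$ and $e=1$.

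*Step 3: the contradiction.* Now $a_\beta=\phi_\beta(a_1)$ for a rational function $\phi_\beta$ of degree at most one. The only solution is matched, so $z_\beta=\phi_\beta(z_1)$ on $J$. Since $z_\beta-a_\beta^*$ has no zero, $\phi_\beta$ is nonconstant. It is thus a Möbius map, and
$$z_\beta-a_\beta^*=\frac{z_1-a_1^*}{\ell_\beta(z_1)}$$
for a polynomial $\ell_\beta$ of degree at most one. This polynomial is real because it is real on $z_1(J)$. Put $\ell_1=1$.

Since $a^*$ is a circuit, the functions $|\ell_\beta|^{-p}$ satisfy a linear relation on $z_1(J)$ with all coefficients nonzero. They are pairwise non-proportional because $r\ge3$. Hence $\ell_2,\dots,\ell_r$ are nonconstant and have distinct roots. Continue the relation analytically to the upper half-plane and approach the root of $\ell_2$. Exactly one term is unbounded, which is impossible. □

### B. Short sums with many common zeros

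A *term* on $\mathbb R^k$ is a function $c|z_l-a|^p$ with $c\ne0$, where $z_l$ is a coordinate. Its *knot* is $a$. A *short sum* is a constant plus at most $2d$ terms. A group of terms *cancels* on an affine subspace $A$ if, on $A$, their functions $z_l-a$ are nonzero multiples of one another and the terms add up to zero.

**Lemma 7.** *There is a constant $c_0=c_0(d)$ with the following property. Let $k\le2d$, and let $N$ short sums vanish on a set $Z\subset\mathbb R^k$ that is sufficiently large in terms of $N,q,p,d$. Then there are $q$ points of $Z$, with affine hull $A$, and a set $B$ of at most $c_0$ reals such that the terms of each sum can be partitioned into*

- *terms that are constant on $A$,*
- *terms whose knots lie in $B$, and*
- *groups that cancel on $A$.*

It is essential that $c_0$ does not depend on $N$.

*Proof.* Split the common zero set of the sums according to the signs, including zero, of all the functions $z_l-a$ that occur. Apply Theorem 2 with the coefficients and knots as parameters. The number of cells is bounded in terms of $N,p,d$, so one cell contains $q$ points of $Z$.

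Interpolate preimages of these points by a polynomial curve in the parameter space of the cell. We obtain an analytic curve $z(t)$, $t\in\mathbb R$, through all $q$ points. Along it all the sums vanish and each $z_l-a$ has constant sign.

Consider all tuples admissible in Lemma 6 that are drawn from the nonconstant coordinates $z_l(t)$, with repetition, and the constant $1$. Let $B$ consist of all entries of all their circuits. By Lemma 6, $|B|$ is bounded in terms of $d$ alone.

Fix one sum. Set aside the terms with $z_l(t)$ constant, and group the others by proportionality of $z_l(t)-a$. Each group adds up to a multiple of any one of its members. If the multiple is zero, the group cancels on the affine hull of the curve, which contains $A$.

Choose a representative from each remaining group. These functions and $1$ are pairwise non-proportional. They satisfy a linear relation in which every representative has a nonzero coefficient. Each representative thus belongs to a minimally dependent subfamily of size between $3$ and $2d+1$, so its knot lies in $B$. The representatives were arbitrary, so all knots of these groups lie in $B$. □

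### C. Isometries of large sets

Call a finite set in $\mathbb R^k$ *uniform* if any $k+1$ of its points span its affine hull, and every coordinate is constant or injective on it. Every sufficiently large set has a uniform subset of any prescribed size. To see this, apply Ramsey's theorem, coloring subsets of size at most $k+2$ by their affine dimension and pairs by the coordinates in which they agree.

An affine isometry from an affine subspace of $\mathbb R^d$ into $\mathbb R^d$ is *simple* if each of its coordinates has the form $\alpha x_l+\beta$ for some $l$, possibly with $\alpha=0$.

**Lemma 8.** *Let $x\mapsto x'$ be an isometry from a set $X\subset\mathbb R^d$ into $\mathbb R^d$. If $X$ is sufficiently large in terms of $q,p,d$, then on some $q$ points of $X$ the map agrees with a simple isometry of their affine hull.*

*Proof.* Choose a large uniform subset $Z$ of the points $(x,x')\in\mathbb R^{2d}$, and let $A$ be its affine hull. For each $w=(y,y')\in Z$, the short sum
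$$F_w(x,x')=\sum_l|x_l-y_l|^p-\sum_l|x_l'-y_l'|^p$$
vanishes on $Z$. Apply Lemma 7 to $2dc_0+1$ of these sums, asking for $2d+1$ points. By uniformity, the resulting affine hull is $A$.

Every nonconstant coordinate is injective on $Z$. So for one of the chosen points $w$, no nonconstant coordinate takes a value in $B$ at $w$. Any term of $F_w$ that is constant on $A$ is zero there, because it vanishes at $w$. All other terms lie in cancelling groups. Hence $F_w=0$ on $A$.

This means that $\|v\|_p=\|v'\|_p$ for every direction vector $(v,v')$ of $A$. Thus $A$ is the graph of an affine isometry. A cancelling group that contains a nonconstant negative term must also contain a positive term. Each nonconstant $x_l'-y_l'$ is therefore a multiple of some $x_{l'}-y_{l'}$ on $A$, and the isometry is simple. □

### D. The overall bound

**Lemma 9.** *If $p$ is not an integer or $p\ge16d^2$, the length of a chain is bounded in terms of $p$ and $d$.*

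*Proof.* Otherwise there are arbitrarily long uniform chains. Take one, with point set $Z_0$ and affine hull $A$, and put $N=dc_0+2$. We construct sets $Z_0\supset Z_1\supset\dots\supset Z_N$ and short sums $F_1,\dots,F_N$.

Given $Z_{s-1}$, let $x_k$ be its last point in the chain, and write $v_s=x_k$. Apply Lemma 8 to the isometry $x_i\mapsto x_i^k$ on $Z_{s-1}\setminus\{v_s\}$. It agrees with a simple isometry $\psi$ on a large subset $Z_s$. By uniformity, $\psi$ is defined on all of $A$.

If $\psi(x_k)\ne x_k^k$, put $(y,y')=(x_k,x_k^k)$. Otherwise put $(y,y')=(y_k,y_k')$. In both cases, Definition 3 shows that
$$F_s(x)=D(x,y)^p-D(\psi(x),y')^p$$
vanishes on $Z_s$ but not at $v_s$. Since $\psi$ is simple, $F_s$ is the restriction to $A$ of a short sum on $\mathbb R^d$.

For $t>s$ we have $v_t\in Z_s$. So the matrix $(F_s(v_t))$ is triangular with nonzero diagonal, and $F_1,\dots,F_N$ are linearly independent on $A$.

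On the other hand, all these sums vanish on $Z_N$, which is as large as we wish if the chain is long enough. Apply Lemma 7 with $q=d+1$, so that the resulting hull is again $A$. On $A$, every $F_s$ is a linear combination of $1$ and the functions $|x_l-a|^p$ with $1\le l\le d$ and $a\in B$. These span a space of dimension at most $dc_0+1<N$, a contradiction. □

**Theorem 4.** *Let $1\le p<\infty$, and suppose that $p$ is not an odd integer or that $p\ge16d^2$. There is a constant $c(p,d)$ such that Algorithm 1 determines all pairwise distances of any $n$ points of $\mathbb R^d$ with at most $c(p,d)\,n$ distance computations. In particular, these computations solve DBSCAN for all $\epsilon$ and $minpts$ at once.*

*Proof.* The pivots form a chain, so their number is bounded by Lemma 5 or Lemma 9. Each pivot costs fewer than $n$ distance computations. □

Theorems 3 and 4 together give the dichotomy.

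**Corollary 1.** *For $1\le p\le\infty$, metric algorithms for exact DBSCAN need $\Omega(n^2)$ distance computations in some fixed dimension if and only if $p$ is an odd integer or $p=\infty$. For every other $p$, the worst-case cost is $\Theta(n)$ in every fixed dimension.*

## VII. Conclusion

For algorithms that access points through distances, we have determined which exponents allow the cost of DBSCAN to be reduced in every fixed dimension. For odd or infinite $p$ and a sufficiently large constant dimension, a deterministic algorithm must compute every distance between two pre-clusters in the worst case. For all other exponents, constantly many rows of the distance matrix suffice.

The exact dimension at which hardness begins remains open. For odd $p\ge3$, our theorems do not cover $\sqrt p/4<d<80p^2$. They also do not cover $p=1$ with $d\in\{2,3\}$, or $p=\infty$ with $d=2$.
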